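# FINITE TERMINATION OF DIRECTION METHODS WITHOUT CONJUGACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stewart's conjugate direction method solves a nonsingular system $Ax=b$ of order $n$ in $n$ steps when the matrix $V^HAU$ formed from its two bases of directions is lower triangular. Here the method is allowed to revisit directions and to scale its steps by multipliers that depend on $A$, $U$, $V$ but not on $b$ or the starting vector. In exact arithmetic it can then be made to terminate if and only if every irreducible diagonal block of $V^HAU$ has a nonzero diagonal entry. Under this condition the number of steps needed in the worst case is $n^2+O(n)$. Among the pairs that also become conjugate when $d<n$ directions are deleted from each basis, the worst case lies between $n+d(n-1)$ and $n+2d(n-1)$. When no principal minor of $V^HAU$ vanishes, $n(n+1)/2$ steps suffice. Almost every matrix requires more than $n^{3/2}/6$.

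## 1. Introduction

This paper concerns iterations for the equation

$$Ax=b, \tag{1.1}$$

with $A$ nonsingular of order $n$, in which each step measures one component of the residual and then moves along one direction. We shall determine which sets of directions allow such an iteration to end at the solution, and how many steps it may take.

The classical answer is conjugacy. It was used for Hermitian matrices by Fox, Huskey, and Wilkinson [3] and by Hestenes and Stiefel [5]. Stewart [8] treated a general $A$ with two nonsingular matrices $U=(u_1,\ldots,u_n)$ and $V=(v_1,\ldots,v_n)$ and the recurrence

$$x_k=x_{k-1}+\frac{v_k^H(b-Ax_{k-1})}{v_k^HAu_k}\,u_k\qquad(k=1,\ldots,n). \tag{1.2}$$

He called $(U,V)$ an $A$-conjugate pair if $V^HAU$ is lower triangular, and he proved that $x_n$ then solves (1.1) [8, Theorem 2.3]. He also identified each intermediate error as a projection of the initial error [8, Theorem 2.7]. For a single pass through the directions, conjugacy is known to be necessary as well (see Broyden [2]). A wider theorem must therefore allow directions to be used again.

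Repeating (1.2) with relaxation factors amounts to successive overrelaxation on $V^HAU$, and in special cases this is known to terminate. Ishiwata and Muroya [6] made the spectral radius zero for tridiagonal matrices, using factors computed from the pivots of Gaussian elimination. Peng and Yin [7] note the same possibility for least squares problems in two unknowns. Richardson's iteration, with the reciprocals of the eigenvalues as parameters, also terminates. However, it moves along all the directions on the basis of one residual, so its steps are not of the kind in (1.2).

The paper has two parts. In §2 conjugacy is replaced by a condition that is necessary and sufficient for termination. When $V^HAU$ is irreducible, the $n(n-1)/2$ equations of conjugacy are replaced by the requirement that one of the numbers $v_i^HAu_i$ be nonzero. The worst case number of steps is found to within $O(n)$, and Stewart's theorem appears as the case $d=0$ of a bound in terms of a defect $d$. In §3 we assume that no principal minor of $V^HAU$ vanishes, as happens for any basis $U=V$ when $A$ is positive definite. We give shorter iterations, extend the zero spectral radius results of [6, 7] to this class (with complex factors), and prove a lower bound for almost all matrices.

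The results are about exact arithmetic. The multipliers may be large, and we do not claim that they are cheaper to compute than a factorization of $A$. We also leave open the true number of steps for a typical matrix, which is shown only to lie between $n^{3/2}/6$ and $n(n+1)/2$.

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $e_i$ is the $i$-th unit vector. For a set $S$ of indices, $\mathbb F^S$ is the span of the $e_i$ with $i\in S$, and $E_S$ is the matrix with these columns. The principal submatrix $E_S^TME_S$ is written $M_S$ and is regarded as acting on $\mathbb F^S$. The null space of $T$ is $\mathcal N(T)$. We often use the fact that a space over $\mathbb F$ is not a finite union of proper affine subspaces.

## 2. Weak conjugacy

Let $A,U,V\in\mathbb F^{n\times n}$ be nonsingular, and put

$$M=(m_{ij})=V^HAU .$$

A step along $u_j$ changes the component $v_i^Hr$ of the residual exactly when $m_{ij}\ne0$. In that case, if $i\neq j$, we draw an arc $j\to i$. The *components* of a set $S$ are the strongly connected components of this graph restricted to $S$. They are the index sets of the irreducible diagonal blocks of $M_S$.

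**Definition 2.1.** A set $S$ is *anchored* if the graph restricted to $S$ is strongly connected and $m_{ii}\neq0$ for some $i\in S$. The pair $(U,V)$ is *weakly $A$-conjugate* if every component of $\{1,\ldots,n\}$ is anchored. Its *defect* is the least number of indices whose removal leaves a principal submatrix of $M$ that is nonsingular and, after a reordering of the indices, lower triangular.

The pairs of defect zero are the conjugate pairs, up to order. The algorithm is governed by a *schedule*, which is a list of indices $i_t$ and multipliers $\alpha_t\in\mathbb F$ for $t=1,\ldots,N$.

**Algorithm 2.2.** Let $b,x_0\in\mathbb F^n$.

1) For $t=1,2,\ldots,N$
   1) $r_{t-1}=b-Ax_{t-1}$
   2) $\mu_t=\alpha_t\,v_{i_t}^Hr_{t-1}$
   3) $x_t=x_{t-1}+\mu_tu_{i_t}$.

The recurrence (1.2) is the schedule $i_t=t$, $\alpha_t=1/m_{tt}$. A schedule is *terminating* if $Ax_N=b$ for every $b$ and $x_0$. We write $\tau(M)$ for the least length of a terminating schedule.

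**Theorem 2.3.**

(a) *A terminating schedule exists if and only if $(U,V)$ is weakly $A$-conjugate.*

(b) *If $(U,V)$ is weakly $A$-conjugate with defect $d$, then*

$$n\le\tau(M)\le\min\{\,n+2d(n-1),\ n^2+5n\,\},$$

*and $\tau(M)=n$ only if $d=0$.*

(c) *For every nonsingular $A$ and every $d$ with $0\le d\le n-1$ there is a weakly $A$-conjugate pair of defect $d$ with*

$$\tau(M)\ge n+d(n-1).$$

*In particular the largest finite value of $\tau$ in order $n$ lies between $n^2-n+1$ and $n^2+5n$.*

We shall prove the lower bounds first and then construct the schedules. Let $x$ solve (1.1) and write $x-x_t=Uw_t$. Then $V^Hr_t=Mw_t$, and hence

$$w_t=G_{i_t}(\alpha_t)w_{t-1},\qquad G_i(\alpha)=I-\alpha e_ie_i^TM. \tag{2.1}$$

We call $G_i(\alpha)$ a *step at $i$*. A schedule is terminating exactly when the product of its steps is zero. Any product of steps at indices in $S$ has the form

$$T=I-E_SYE_S^TM \tag{2.2}$$

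for some $Y$. Such steps leave $\mathbb F^S$ invariant, and they act there as the steps belonging to $M_S$.

A step at $i$ changes only the $i$-th coordinate. A terminating schedule must therefore use every index with a nonzero multiplier, so that $\tau(M)\ge n$. If its length is $n$, reorder the indices so that $i_t=t$. Let $D=\operatorname{diag}(1/\alpha_t)$ and let $L$ be the strictly lower triangular part of $M$. The vector of step lengths satisfies $(D+L)\mu=Mw_0$, so the product of the steps is

$$T=I-(D+L)^{-1}M. \tag{2.3}$$

This vanishes only if $M=D+L$, and then $d=0$.

The other lower bounds come from the following lemma.

**Lemma 2.4.** *If $T$ is a product of steps at indices in $S$, then*

$$\dim\mathcal N(T)\le\sum_C\operatorname{rank}M_C,$$

*where $C$ runs over the anchored components of $S$.*

*Proof.* By (2.2), $\mathcal N(T)\subset\mathbb F^S$. Order $S$ so that $M_S$ is block triangular with irreducible diagonal blocks $M_C$. On $\mathbb F^S$ every step is then block triangular. So is $T$, and its diagonal block $T_C$ is a product of steps belonging to $M_C$. The nullity of $T$ is at most the sum of the nullities of the $T_C$.

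Since $T_C=I-Y_CM_C$ for some $Y_C$, its nullity is at most $\operatorname{rank}M_C$. If $C$ is not anchored, each factor of $T_C$ has determinant $1-\alpha m_{ii}=1$, and the nullity is zero. ∎

With $S=\{1,\ldots,n\}$ the lemma shows that $T=0$ is possible only if every component is anchored. This is the necessity in (a).

Now suppose that a terminating schedule has $c_k$ steps at $k$. Deleting one step changes the product by a matrix of rank at most one. Deleting all $c_k$ of them thus leaves a product of rank at most $c_k$, and the lemma gives

$$c_k\ge n-\sum_C\operatorname{rank}M_C, \tag{2.4}$$

where $C$ runs over the anchored components of $\{1,\ldots,n\}\setminus\{k\}$.

To prove (c) we may prescribe $M$, since we can take $V=I$ and $U=A^{-1}M$. For $d=0$ take $M=I$. For $d\ge1$ let $\Pi$ be the cyclic permutation matrix, with $\Pi e_j=e_{j+1}$ and $\Pi e_n=e_1$, and take

$$M=\Pi+\operatorname{diag}(\underbrace{1,\ldots,1}_{n-d},\underbrace{0,\ldots,0}_{d}).$$

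This matrix is irreducible, has determinant $\pm1$, and has a nonzero diagonal entry. Its defect is $d$, because the last $d$ indices must be removed and their removal breaks the cycle. After any one index is deleted, all components are single indices. Hence (2.4) gives $c_k\ge d+1$ for $k\le n-d$ and $c_k\ge d$ for the other $k$. The sum of these bounds is $n+d(n-1)$, which proves (c).

Quadratic growth occurs even when all the denominators in (1.2) are nonzero. For even $n\ge4$ let

$$M=I+\Pi+\sum_{j=1}^{n/2}e_{2j-1}e_{2j}^T .$$

Without its $(1,n)$ entry this matrix is block triangular with singular diagonal blocks of order two. The cofactor of that entry is $\pm1$, so $M$ is nonsingular. Deleting any index leaves $n/2$ components, each of rank one. Thus (2.4) gives $\tau(M)\ge n^2/2$.

We turn to the construction of schedules. The rank of the product will be lowered one unit at a time, as is customary in constructing synchronizing words for automata [9]. Put

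$$\rho_i(w)=e_i^TMw,$$

and call $i$ *active* at $w$ if $\rho_i(w)\ne0$. A step at an active index can give that coordinate of $w$ any prescribed value. We call such a step a *move*.

**Lemma 2.5.** *Let $S$ be anchored and have $s$ elements.*

(a) *There are $s$ nonzero linear forms on $\mathbb F^S$ such that any $w\in\mathbb F^S$ at which none of them vanishes can be brought to zero by $s$ moves, one at each index of $S$.*

(b) *If some index of $S$ is active at $w\in\mathbb F^n$, then $s$ moves in $S$ can replace the part of $w$ in $\mathbb F^S$ by any vector of $\mathbb F^S$ outside a finite union of affine hyperplanes.*

(c) *If $w\in\mathbb F^S$ and $M_Sw\neq0$, then $2s-1$ moves in $S$ bring $w$ to zero.*

*Proof.* Starting from any one of its elements, $S$ can be listed as $j_1,\ldots,j_s$ so that every index after the first receives an arc from an earlier one.

For (a), start with an index for which $m_{j_1j_1}\ne0$, and set the coordinates to zero in the order $j_s,\ldots,j_1$. When the turn of $j_k$ comes, $\rho_{j_k}$ has the value $\sum_{l\le k}m_{j_kj_l}w_{j_l}$. This is a nonzero linear form in the original $w$.

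For (b), start with an active index, and assign values $y_1,\ldots,y_s$ in the order $j_1,\ldots,j_s$. When the turn of $j_k$ comes, with $k>1$, the value of $\rho_{j_k}$ is a nonconstant affine function of $y_1,\ldots,y_{k-1}$. It suffices to avoid the zeros of these functions.

For (c), use the list of (b), and let $j_a$ be its last index with $w_{j_a}\ne0$. Omit the move at $j_a$, so that $y_a=w_{j_a}$. The conditions for $k<a$ do not involve $y_a$. The conditions for $k>a$, and those of part (a), require that certain nonzero homogeneous linear forms in $y$ do not vanish. No such form vanishes identically on the hyperplane $y_a=w_{j_a}$. Hence $s-1$ moves produce a vector to which (a) applies. ∎

For the upper bounds we may assume that $M$ is irreducible. Indeed, put $M$ in block lower triangular form and apply terminating schedules for its diagonal blocks in order. Each makes its own block of coordinates zero, the earlier blocks being zero already. The orders of the blocks add up to $n$ and their defects add up to at most $d$, so the bounds for the blocks imply those for $M$.

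Let $M$ then be irreducible with a nonzero diagonal entry. Choose a set $C$ of $n-d$ indices, ordered so that $M_C$ is lower triangular and nonsingular. The steps $G_i(1/m_{ii})$ for $i\in C$, taken in order, annihilate $\mathbb F^C$. Their product therefore has rank at most $d$. By Lemma 2.5(c) any nonzero vector in its range can be annihilated by $2n-1$ further steps, which lowers the rank. Repeating this gives

$$\tau(M)\le n-d+d(2n-1)=n+2d(n-1).$$

This proves the sufficiency in (a) and the first upper bound in (b).

For large $d$ this bound is about $2n^2$, twice the truth. To remove the factor we let an anchored set grow by one path at a time, as in an ear decomposition of a directed graph [1]. The paths must be chosen so that the principal submatrices remain nearly nonsingular.

**Lemma 2.6.** *Let $M$ be nonsingular and irreducible. Let $S$ be a proper anchored subset of $\{1,\ldots,n\}$ with $\dim\mathcal N(M_S)\le1$. Then there are $p\ge1$ indices outside $S$, which we renumber $1,\ldots,p$, with the following properties.*

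(i) *There are an arc from $S$ to $1$, arcs $1\to2\to\cdots\to p$, and an arc from $p$ to $S$.*

(ii) *There is no arc $k\to l$ with $1\le k<l-1<p$, and no arc from $k$ to $S$ with $1\le k<p$.*

(iii) *The set $S'=S\cup\{1,\ldots,p\}$ is anchored, and $\dim\mathcal N(M_{S'})\le1$.*

*Proof.* If $M_S$ is singular, let $z\in\mathbb F^S$ span its null space. Since $Mz\ne0$, the set

$$J=\{j\notin S:\rho_j(z)\ne0\}$$

is not empty. If $M_S$ is nonsingular, irreducibility allows us to choose $z\in\mathbb F^S$ so that $J$ is not empty.

Take a shortest path from $J$ to $S$, and let $1,\ldots,p$ be its successive indices outside $S$. Then (i) and (ii) hold and $S'$ is anchored. Moreover $\rho_1(z)\neq0$, while $\rho_k(z)=0$ for $2\le k\le p$.

It remains to show that a null vector $w$ of $M_{S'}$ with $w_p=0$ is zero. By (ii), the equations with indices in $S$ show that the part of $w$ in $\mathbb F^S$ is annihilated by $M_S$. It therefore equals $\gamma z$ for some $\gamma$. The equations $p,p-1,\ldots,2$ now give in turn $w_{p-1}=\cdots=w_1=0$. Equation $1$ becomes $\gamma\rho_1(z)=0$, so $w=0$. ∎

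The saving comes from the next lemma, in which each lowering of the rank traverses the new path only once.

**Lemma 2.7.** *In the situation of Lemma 2.6, let $S$ have $s$ elements, let $T$ be a product of steps in $S$, and let $W=T\,\mathbb F^{S'}$. Then some product of at most $(p-1)(2s+p+2)$ steps in $S'$ annihilates a subspace of $W$ of dimension $p-1$.*

*Proof.* We may assume $p\ge2$. All vectors in the proof lie in $\mathbb F^{S'}$. We shall scale the coordinates, solve a limiting problem, and then return to the given one.

*Scaling.* Choose $\sigma\in S$ with $m_{1\sigma}\neq0$. If $\gamma m_{\sigma\sigma}\ne1$, the inverse of $G_\sigma(\gamma)$ is the step $G_\sigma(-\gamma/(1-\gamma m_{\sigma\sigma}))$. Both fix $e_1$, because $m_{\sigma1}=0$. Hence

$$G_\sigma(\gamma)^{-1}G_1(\alpha)G_\sigma(\gamma)\,w=w-\alpha\,[\rho_1(w)-\gamma m_{1\sigma}\rho_\sigma(w)]\,e_1. \tag{2.5}$$

For small $\epsilon>0$ take $\gamma=-\epsilon^{-p}/m_{1\sigma}$. We shall change coordinate $1$ only by the operation (2.5), which costs three steps.

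Introduce coordinates $y$ by

$$w_k=\epsilon^ky_k\quad(1\le k\le p),\qquad w_i=\epsilon^py_i\quad(i\in S).$$

At each $i\in S'$ we now have the operations $y\mapsto y-\beta\,\phi_i^\epsilon(y)\,e_i$ with arbitrary $\beta$. By (i) and (ii), after constant factors are absorbed in $\beta$ the linear forms are

$$\begin{aligned}
\phi_i^\epsilon(y)&=\rho_i(y) &&(i\in S),\\
\phi_1^\epsilon(y)&=\rho_\sigma(y)+O(\epsilon),\\
\phi_k^\epsilon(y)&=y_{k-1}+O(\epsilon)&&(2\le k\le p).
\end{aligned} \tag{2.6}$$

For $i\in S$ the form $\rho_i$ involves only the coordinates in $S\cup\{p\}$. It follows that $Te_k=e_k$ for $1\le k<p$, and that

$$W=\operatorname{span}(e_1,\ldots,e_{p-1})\oplus T\,\mathbb F^{S\cup\{p\}} .$$

The second summand lies in $\mathbb F^{S\cup\{p\}}$. Thus $W$ is unchanged by the scaling.

*The limiting problem.* Put $\epsilon=0$ in (2.6). A move at $i$ now requires $\phi_i^0(y)\ne0$. Any $y$ whose coordinates $y_1,\ldots,y_p$ are all nonzero can be brought to zero by the following moves, which we call a *round*.

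1) Set $y_p$ to zero, and use Lemma 2.5(b) to replace the part of $y$ in $\mathbb F^S$ by a vector at which neither $\rho_\sigma$ nor any form of Lemma 2.5(a) vanishes.
2) Set $y_{p-1},\ldots,y_1$ to zero, in this order.
3) Bring the remaining vector to zero by Lemma 2.5(a).

The two tasks of statement 1 can be done in at least one order. For there is an arc from $p$ to $S$, so some index of $S$ is active either at $y$ or at $y-y_pe_p$. Also $\rho_\sigma$ is a nonzero form on $\mathbb F^S$, since $S$ is anchored. The moves at $p,\ldots,2$ are possible because $y_{k-1}\ne0$ when the turn of $k$ comes. The move at $1$ is possible because $\rho_\sigma(y)\neq0$ after statement 1. The round corresponds to $2s+(p-1)+3=2s+p+2$ steps.

Once its coefficients $\beta$ are fixed, a round is a linear map. Let $R$ be a product of at most $p-2$ rounds. We claim that

$$e_k^TR\,Te_k=1\qquad(1\le k\le p). \tag{2.7}$$

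The coordinates $1,\ldots,p$ of $Te_k$ are those of $e_k$. In a round, $y_l$ with $2\le l\le p$ changes by a multiple of the value that $y_{l-1}$ had at the start of the round. The coordinate $y_1$ and the coordinates in $S$ do not change as long as the coordinates in $S\cup\{p\}$ are all zero.

Let $k<p$, so that $Te_k=e_k$. The coordinates in $S\cup\{p\}$ stay zero through the first $p-k-1$ rounds, so $y_1$ cannot change before round $p-k$. Since $y_1,\ldots,y_{k-1}$ start at zero, $y_k$ cannot change before round $(p-k)+(k-1)=p-1$. If $k=p$, then $y_1,\ldots,y_{p-1}$ start at zero, and $y_p$ cannot change before round $p$. This proves (2.7).

By (2.7) none of the coordinates $1,\ldots,p$ vanishes identically on $RW$. Hence there is a $z\in W$ for which all these coordinates of $Rz$ are nonzero, and one more round annihilates $Rz$. Starting from $R=I$, we obtain $p-1$ rounds and vectors $z_1,\ldots,z_{p-1}\in W$. The vectors are independent, since $z_g$ is annihilated by the first $g$ rounds but not by the first $g-1$.

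*Return to $\epsilon>0$.* Keep the vectors $z_g$, the order of the moves, and the value that each move prescribes. In round $g$ follow the image $y$ of $z_g$, and for a move at $i$ with prescribed value $\eta$ take

$$\beta=(y_i-\eta)/\phi_i^\epsilon(y).$$

All the denominators are nonzero at $\epsilon=0$. By induction over the finitely many moves, each $\beta$ is defined for small $\epsilon$ and is continuous at $\epsilon=0$. In each round every coordinate in $S'$ is moved, and its last prescribed value is zero. Hence for small $\epsilon>0$ the product annihilates $z_1,\ldots,z_{p-1}$ exactly. ∎

We can now finish the proof of Theorem 2.3. We maintain an anchored set $S$ and a product $T$ of steps in $S$ such that

$$\dim\mathcal N(M_S)\le1,\qquad\dim T\,\mathbb F^S\le1. \tag{2.8}$$

At the start $S=\{i\}$ with $m_{ii}\ne0$, and $T=I$.

Enlarge $S$ to $S'$ by Lemma 2.6. Then $T\,\mathbb F^{S'}$ has dimension at most $p+1$, and Lemma 2.7 reduces this dimension to at most two. If it is two, the space contains a vector outside $\mathcal N(M_{S'})$, which Lemma 2.5(c) annihilates. Thus (2.8) is restored for $S'$ in at most

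$$(p-1)(2s+p+2)+2(s+p)-1=(s+p)^2-s^2+3(p-1)$$

steps. Summing, we reach $S=\{1,\ldots,n\}$ in at most $n^2-1+3(n-1)$ steps. The product then has rank at most one, and $2n-1$ more steps make it zero. The total is less than $n^2+5n$, and Theorem 2.3 is proved.

Stewart's description of the errors by projectors also extends. When $M_S$ is nonsingular, let

$$\tilde P_S=UE_SM_S^{-1}E_S^TV^HA .$$

This is the projector onto the span of the $u_i$ along the orthogonal complement of the span of the $A^Hv_i$, where $i$ runs over $S$.

**Corollary 2.8.** *Let $M_S$ be nonsingular of order $s$. There is a schedule with indices in $S$ such that*

$$x-x_N=(I-\tilde P_S)(x-x_0)$$

*for all $b$ and $x_0$ if and only if every component of $S$ is anchored. Its length can then be taken to be at most $s^2+5s$.*

*Proof.* The displayed identity says that $Y=M_S^{-1}$ in (2.2). This holds exactly when $T$ annihilates $\mathbb F^S$, that is, when the schedule is terminating for $M_S$. Apply Theorem 2.3 to $M_S$. ∎

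Both extensions considered in [8, §2] have counterparts here.

*Least squares.* Let $A,V\in\mathbb F^{m\times n}$ with $V^HAU$ nonsingular, and define $x$ by $V^H(b-Ax)=0$. Then (2.1) is unchanged, so the criterion and the upper bounds of Theorem 2.3 apply to termination at $x$. If $V$ and $A$ have the same column space, $x$ is the least squares solution.

*Blocks.* Partition $U$ and $V$ conformally into blocks of columns, and let a step add $U_iX_tV_i^Hr_{t-1}$, where the multiplier $X_t$ is a square matrix. Draw an arc $j\to i$ when $V_i^HAU_j\ne0$. A terminating schedule exists if and only if every component contains an $i$ with $V_i^HAU_i\neq0$. Necessity follows from the determinant argument in Lemma 2.4. For sufficiency, change the bases within the blocks generically, so that no nonzero block of $M$ has a zero entry. The new pair is weakly conjugate, and each of its steps is a block step.

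## 3. Nonvanishing minors

The long schedules of §2 were forced by singular principal submatrices. In the first three items below we assume that no principal minor of $M$ vanishes. This holds for every nonsingular $U$ if $V=AU$, and also if $V=U$ and $A+A^H$ is positive definite.

Under this assumption every $w\ne0$ has an active index in its support $S$, since $M_Sw\neq0$. Setting that coordinate to zero and repeating, we obtain the following fact.

$$\textit{A vector with $s$ nonzero coordinates is annihilated by $s$ steps in its support.} \tag{3.1}$$

**1. The conjugate direction iterates.** Let $Z=(z_1,\ldots,z_n)$ be the unit upper triangular matrix for which $MZ$ is lower triangular. Then $(UZ,V)$ is a conjugate pair, and its iterates (1.2) have the errors $(I-\tilde P_{\{1,\ldots,k\}})(x-x_0)$ [8, Theorem 2.7]. The same iterates can be reached with the unconjugated directions.

**Theorem 3.1.** *Suppose that no principal minor of $M$ vanishes. The shortest schedule for $(U,V)$ that passes in order through the $n$ iterates of $(UZ,V)$, for all $b$ and $x_0$, has length equal to the number of nonzero entries of $Z$. In particular*

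$$\tau(M)\le n(n+1)/2 .$$

*Proof.* Put $T_0=I$ and $T_k=U^{-1}(I-\tilde P_{\{1,\ldots,k\}})U$. The matrix $T_{k-1}$ annihilates $e_1,\ldots,e_{k-1}$ and fixes $z_k$. Follow it by the steps (3.1) that annihilate $z_k$. Inductively we obtain a product of steps in $\{1,\ldots,k\}$ that annihilates $\mathbb F^{\{1,\ldots,k\}}$. By (2.2) this product is $T_k$.

Conversely, any steps leading from $T_{k-1}$ to $T_k$ annihilate $z_k$. They must include one at each of its nonzero coordinates. ∎

**2. Stationary multipliers.** Over $\mathbb C$ one multiplier for each direction is enough. The proof adapts the argument used by Friedland [4] for inverse eigenvalue problems.

**Theorem 3.2.** *Suppose that no principal minor of $M$ vanishes. There are $\alpha_1,\ldots,\alpha_n\in\mathbb C$ for which $G_n(\alpha_n)\cdots G_1(\alpha_1)$ is nilpotent. Hence $n$ repetitions of this pass form a terminating schedule.*

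*Proof.* Let $L$ be as in (2.3), let $D=\operatorname{diag}(\delta_1,\ldots,\delta_n)$, and let $\chi_k(B)$ be the sum of the principal minors of order $k$ of $B$. The $n$ homogeneous equations

$$\chi_k\big(M^{-1}(D+\delta_0L)\big)=\binom nk\delta_0^k\qquad(k=1,\ldots,n)$$

in $n+1$ unknowns have a nontrivial complex solution.

Suppose that $\delta_0=0$, and let $S=\{i:\delta_i\neq0\}$. The equation with $k=|S|$ reads

$$\det\big((M^{-1})_S\big)\prod_{i\in S}\delta_i=0 .$$

This is impossible, since by Jacobi's identity no principal minor of $M^{-1}$ vanishes.

We may therefore take $\delta_0=1$. All the eigenvalues of $M^{-1}(D+L)$ are then equal to one, and in particular $\det D=\det M\neq0$. With $\alpha_i=1/\delta_i$ the matrix (2.3) is nilpotent. ∎

**3. Conjugacy outside a band.** If conjugacy fails only between nearby directions, the defect may be proportional to $n$. A short schedule can nevertheless be obtained by imitating the classical shooting method.

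**Theorem 3.3.** *Let $1\le h<n$. Suppose that no principal minor of $M$ vanishes, that $m_{ij}=0$ for $j>i+h$, and that $m_{i,i+h}\,m_{i+h,i}\ne0$ for $i\le n-h$. Then $\tau(M)\le(h+4)n$.*

*Proof.* Let $j=i+h$ and $S=\{i,j\}$. On $\mathbb F^S$ the step $G_j(1/m_{jj})$ sends $(w_i,w_j)$ to $w_i\,(1,-m_{ji}/m_{jj})$. Apply to the vector $(1,-m_{ji}/m_{jj})$ three moves, which set coordinate $i$ to $2$, coordinate $j$ to $-m_{ii}/m_{ij}$, and coordinate $i$ to $1$. The moves are possible, since the relevant values of $\rho$ are $\det M_S/m_{jj}$, $m_{ji}$, and $m_{ii}$.

The product of these four steps agrees on $\mathbb F^S$ with

$$H_i=I-e_je_i^TM/m_{ij}.$$

Both matrices have the form (2.2) and $M_S$ is nonsingular, so they are equal.

Now $H_i$ makes $\rho_i$ zero and does not change $\rho_1,\ldots,\rho_{i-1}$. Hence $H_{n-h}\cdots H_1$ has rank at most $h$. By (3.1), at most $hn$ further steps make the product zero. ∎

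In particular, by treating its irreducible blocks separately, a positive definite tridiagonal system can be solved for all right-hand sides by one schedule of at most $5n$ coordinate relaxations.

**4. A lower bound for almost all matrices.** For a typical dense matrix no linear bound holds. We shall show that a short schedule would allow $M$ to be described by fewer than $n^2$ numbers. The idea is that of Yao's compression argument for inverting permutations [10].

**Theorem 3.4.** *For almost every $M$ in $\mathbb C^{n\times n}$, in $\mathbb R^{n\times n}$, or in the cone of complex Hermitian positive definite matrices,*

$$\tau(M)>n^{3/2}/6,$$

*even if complex multipliers are allowed.*

*Proof.* Let a nonsingular $M$ have a terminating schedule of length $N\le n^{3/2}/6$. Since $N\ge n$, we have $n\ge36$. Put $h=\lceil n/2\rceil$ and $q=\sqrt n/2$, so that $q\le n/12$. Let $J$ consist of the $h$ least used indices. Each of them is used at most $2N/n\le q-1$ times.

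We build a list of numbers that determines $M$. It begins with the $N$ multipliers and the rows of $M$ outside $J$. For each $i\in J$ we keep a basis of a subspace $Q_i$ on which $\rho_i$ is known. Initially $Q_i=\{0\}$.

There are $K=\lfloor h/q\rfloor$ phases. In each, choose a rational vector $b$ such that $x=M^{-1}b$ lies in none of the $Q_i$. Run the schedule on $Mx=b$, with $U=V=I$ and $x_0=0$. A step at $i\in J$ needs the value $\rho_i(y)$ at the current iterate $y$, and there are three cases.

1) If $y\in Q_i$, the value is known.
2) If $y\notin Q_i$ and $x\notin Q_i+\operatorname{span}(y)$, append $\rho_i(y)$ to the list and adjoin $y$ to the basis of $Q_i$.
3) Otherwise, append the coordinates of $x$ with respect to $y$ and the basis of $Q_i$, and stop the run.

If the run is not stopped, it ends at $x$. In either event $x$ is determined, and it still lies in none of the $Q_i$. Since $\rho_i(x)=b_i$, we adjoin $x$ to all $h$ bases without lengthening the list.

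A phase raises each dimension by at most $q$. The $Q_i$ are therefore proper subspaces at the start of every phase, so $b$ can be chosen. Moreover case 3 costs at most $kq$ numbers in phase $k$.

After the last phase, determine each row $i\in J$ by appending $n-\dim Q_i$ suitable entries of it. The length of the list is at most

$$n^2+N-\sum_{k=1}^K(h-kq).$$

This is less than $n^2$, because

$$\sum_{k=1}^K(h-kq)\ge\int_1^{h/q}(h-\xi q)\,d\xi=\frac{(h-q)^2}{2q}\ge\frac{25}{144}\,n^{3/2}>N .$$

The construction involves discrete choices: the indices of the schedule, the set $J$, the vectors $b$, the cases that occur, the final entries, and the pivots used in solving linear equations. There are countably many possibilities for them. Once they are fixed, the $n^2$ entries of $M$ are rational functions of fewer than $n^2$ variables, and so they satisfy a nontrivial polynomial equation.

Thus the matrices in question lie in countably many algebraic hypersurfaces. A nonzero complex polynomial cannot vanish on all real matrices or on all Hermitian matrices. Each hypersurface therefore meets each of the three sets in the theorem in a set of measure zero. ∎
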